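# The Cost of Relational Conditions in Complex Event Recognition with Symbolic Register Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of Complex Event Recognition (CER) depends on the relations with which patterns compare events. A pattern is a fixed Symbolic Register Transducer with $k$ registers, evaluated over a sliding window of $w$ events. Its finitely many relations come from an arbitrary infinite structure with equality. To each such structure we attach a counting function $\Phi_k(w)$, its *trace rate*.

We give one deterministic engine which, for every structure, maintains a graph of all matches by creating $O(\Phi_k(w)\log^4 w)$ nodes per event, amortized. It enumerates the matches, annotated with their start positions and register writes, without repetition and with output-linear delay. We prove unconditionally that this is optimal up to logarithmic factors: for every structure and every $k$, some fixed pattern needs that many nodes in any graph of unions and products.

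For relations of arity at most two, the exponent of the trace rate is $k-1/d$, where $d$ is their VC-density. If moreover $k\ge2$, our bound is also the amortized running time, and its exponent is optimal under a non-uniform version of the Strong Exponential Time Hypothesis. For comparisons among $d$ numerical attributes, this holds for every $k\ge1$ under the ordinary randomized hypothesis.

**Keywords:** Complex Event Processing, Register Automata, Symbolic Automata, Enumeration, VC-density

## 1 Introduction

A Complex Event Recognition (CER) system watches a stream of simple events and reports the combinations of them that satisfy a pattern. Some constraints of a pattern concern one event, such as a price being above a threshold. Others are *relational*: a price must be higher than an earlier price, or a vessel must be close to a position reported before. A pattern usually comes with a window, and the time spent on each event should grow slowly with the window's length $w$.

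Automata are the usual computational model for such patterns. Without relational constraints, their evaluation is well understood. The CORE engine stores all partial matches in a shared graph, spends constant time per event, and lists the matches with optimal delay [6].

For relational constraints, Alevizos, Artikis and Paliouras proposed *Symbolic Register Transducers* (SRT) [1]. An SRT stores events in registers and tests them with relations from an arbitrary structure. The engine of [1] keeps every run separately, so its worst-case cost is exponential in $w$. Its authors name CORE's graph as a promising optimization and observe that relational conditions prevent its direct use.

This raises two questions. How much sharing is possible in the presence of relations? And how does the answer depend on which relations are used? Merging runs with equal states and register contents leaves $O(w^k)$ configurations for $k$ registers, but updating each of them treats all relations as equally expensive.

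We answer both questions for every infinite structure with equality and finitely many relations. The answer is a counting function, the *trace rate* $\Phi_k(w)$. Roughly, it is the number of register contents that a block of events can tell apart, divided by the length of the block. Patterns are fixed, and costs per event are amortized. Our contributions are the following.

- We present a deterministic engine for all SRT, which needs no knowledge of the structure. It creates $O(\Phi_k(w)\log^4w)$ graph nodes per event. It lists the matches, annotated with their start positions and register writes, with output-linear delay (Theorem 12).
- We prove a matching unconditional lower bound. For every structure and every $k$, one fixed pattern requires $\Phi_k(w)/\log^{O(1)}w$ nodes per event, for all large $w$, in any graph of unions and products. The relations may have any arity (Theorem 14).
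- For relations of arity at most two and VC-density $d$, the exponent of $\Phi_k$ is $k-1/d$. If $k\ge2$, the engine runs in time $w^{k-1/d+o(1)}$ per event. For comparisons among $d$ numerical attributes, it does so for $k=1$ too.
- No engine, with or without a graph, has a smaller exponent for all patterns, even if it only detects matches. This assumes a non-uniform version of the Strong Exponential Time Hypothesis (SETH). For attribute comparisons, randomized SETH suffices (Theorem 15).

The lower bounds concern the hardest pattern over a structure. Particular patterns can be easier.

**Example 1.** Consider stock ticks of type BUY or SELL, each with a price and a volume. We look for a purchase followed by a sale at a higher price, such that no tick between them exceeds the purchase in both price and volume. One register suffices, but each new tick may affect many stored purchases. Our engine handles every one-register pattern that compares prices and volumes in $O(\sqrt w\log^4w)$ time per event. Under SETH, the exponent $1/2$ is optimal for this class. If only prices are compared, the time is $O(\log^4w)$.

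Table 1 collects the main notation. Logarithms are binary.

| Symbol | Meaning |
|---|---|
| $\mathcal M$, $\mathcal U$ | structure, universe |
| $k$, $w$ | number of registers, window length |
| $\sim$ | the automaton's head |
| $\bullet$, $\otimes$ | marking and non-marking outputs |
| $a[W\leftarrow u]$ | tuple $a$ with $u$ written to the registers in $W$ |
| $\chi(u,a)$, $\mathrm{tr}_B(a)$ | colour, trace |
| $\Phi_k$, $\pi$, $d$ | trace rate, shatter function, VC-density |

*Table 1: Notation.*

## 2 Related Work

We first discuss automata with registers, then evaluation algorithms for CER, and finally the techniques that we borrow from other areas. Table 2 compares the closest results.

| Approach | Relations between events | Time per event |
|---|---|---|
| SRT engine [1] | arbitrary | exponential in $w$ |
| Merging configurations (folklore) | arbitrary | $O(w^k)$ for detection |
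| CORE [6] | partition-by | $O(1)$ |
| Chain automata [11] | (dis)equalities between consecutive selected events | $O(1)$ |
| Unambiguous parallelized automata [21] | equalities between selected events | $O(\log w)$ |
| This paper, $k\ge2$ | arbitrary, of arity at most two | $w^{k-1/d+o(1)}$, amortized |

*Table 2: Upper bounds for a fixed pattern.*

### 2.1 Automata with registers: theory

Register automata compare stored values for equality [14]. Symbolic register automata combine registers with symbolic guards [8]. SRT have outputs and allow arbitrary relations [1]. Register set automata give efficient deterministic matching for a subclass of register automata [12]. Kumabe and Uezato prove conditional lower bounds for expressions with $k$ backreferences, whose variables hold substrings [16]. We know of no earlier result that determines the cost of evaluation as a function of the underlying structure.

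### 2.2 Evaluation algorithms in CER

CORE supports windows and equijoins that partition the stream [6]. Grez and Riveros [11] and Pinto and Riveros [21] support richer equality joins. In the last two models, a skipped event does not affect a run. In an SRT, a skipped event may be compared with the registers and may change the state, as in Example 1. Our lower bounds use this ability, so they do not conflict with those algorithms. Other recent work studies aggregation [5] and gap constraints [3].

Enumeration from graphs of unions and products is well established [2, 19]. The idea of ordering such a graph by start positions, in order to enforce a window, comes from [6, 21]. Lemma 9 is a variant of these constructions.

### 2.3 Techniques from beyond CER

The exponent $1-1/d$ is familiar from the low-crossing orders of Chazelle and Welzl [7], which are computed for a family of ranges given in advance. Range updates combined with range queries are studied for orthogonal ranges in [17, 18]. An offline method for general ranges, which recursively groups the points that a batch cannot distinguish, is known in the programming-contest literature.

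Our engine keeps stored values in the order of Durbin's positional Burrows–Wheeler transform [9]. Our analysis of this order adapts the charging argument of Kempa and Kociumaka [15, Lemma 3.1].

The final counting step of our graph lower bound is the thin-set method of Gashkov and Sergeev [10]. The reduction from satisfiability splits the variables as in Williams [22]. The new ingredient in both lower bounds is a way to obtain hard instances from any structure, given only that it has many traces.

## 3 Symbolic Register Transducers and Their Traces

### 3.1 Transducers and windows

Throughout, $\mathcal M$ is a structure with an infinite universe $\mathcal U$ and finitely many relations, one of which is equality. It is *binary* if its relations have arity at most two. An event is a pair $(\sigma,u)$ of a *type* and a *value* $u\in\mathcal U$. Types come from a finite set chosen with the pattern. A stream is any sequence $(\sigma_1,u_1),(\sigma_2,u_2),\dots$ of events.

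**Definition 2 (SRT, after [1]).** An SRT $T$ has finitely many states, a start state, final states, registers $r_1,\dots,r_k$ with $k\ge1$, and finitely many transitions $q,\phi\uparrow o\downarrow W\to q'$.

The guard $\phi$ is a Boolean combination of tests of the current type and of *atoms*. An atom applies a relation of $\mathcal M$ to arguments from $\{\sim,r_1,\dots,r_k\}$, where $\sim$ is the current value. An atom that mentions an empty register is false. The transition writes the current value to the registers in $W$ and outputs $o\in\{\bullet,\otimes\}$. Its *label* is $(o,W)$.

A run on positions $s,\dots,t$ begins in the start state with empty registers and takes one transition per event. It is accepting if it ends in a final state with last output $\bullet$. Its *match* is the set of positions at which it outputs $\bullet$. It respects the window if $t-s+1\le w$. ◀

We omit $\epsilon$-transitions, which can be eliminated as usual. The type of a stored event can be kept in the state. Our window bounds the length of the run, as in [6]. This agrees with bounding the span of the match, as in [1], whenever runs mark their first event.

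**Definition 3 (Annotated match).** The *annotated match* of a run on $s,\dots,t$ is a word. Its first letter is $\langle s\rangle$. This is followed, in order, by a letter $(i,\lambda)$ for each position $i$ whose label $\lambda$ differs from $(\otimes,\emptyset)$. ◀

### 3.2 Engines and match graphs

An *engine* reads the stream from left to right. After position $t$, it can enumerate the annotated matches of the accepting runs that end at $t$ and respect the window. The delay is *output-linear* if the time between two outputs is proportional to their total length, and similarly before the first output and after the last.

An engine has *update time* $O(f(w))$ if, for all $t\ge w$, it processes the first $t$ events in time $O(t\,f(w))$, not counting enumeration. We use the RAM model, with unit cost for evaluating a relation. Constants may depend on $T$ and $\mathcal M$.

**Definition 4 (Match graph).** A *match graph* is a directed acyclic graph whose nodes denote sets of finite multisets of positions. A leaf denotes $\emptyset$, $\{\emptyset\}$ or $\{\{i\}\}$. An inner node has two children, denoting $X$ and $Y$. It denotes either their union or their product
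$$X\cdot Y=\{x\uplus y:x\in X,\ y\in Y\}.$$
The graph *represents* a set of matches if some node denotes that set. Its size is its number of nodes. ◀

Once start positions are forgotten, CORE's graph is the special case in which each product has a leaf as one factor.

### 3.3 The trace rate

For $u\in\mathcal U$ and $a\in\mathcal U^k$, the *colour* $\chi(u,a)$ is the bit vector of the truth values of all atoms that mention $\sim$, when the head is $u$ and the registers hold $a$. There are constantly many colours. The *trace* of $a$ on a finite set $B\subseteq\mathcal U$ is $\mathrm{tr}_B(a)=(\chi(b,a))_{b\in B}$.

**Definition 5 (Trace rate).** For finite $A,B\subseteq\mathcal U$, let
$$\tau_k(A,B)=\bigl|\{(a_1,\dots,a_{k-1},\mathrm{tr}_B(a)):a\in A^k\}\bigr|.$$
The *trace rate* of $\mathcal M$ is
$$\Phi_k(w)=\max\Bigl\{\frac{\tau_k(A,B)}{|B|}:\ |A|\le w,\ 1\le|B|\le w\Bigr\}.\qquad ◀$$

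Thus we fix all registers but one, count the traces obtained by varying the remaining one, and sum over the fixed contents. By symmetry, it does not matter which register varies. The function $\Phi_k$ is nondecreasing, and $w^{k-1}\le\Phi_k(w)\le w^k$.

Let $\pi(L)$ be the largest number of traces that single values (the case $k=1$) have on a set of $L$ values. Equality gives $\pi(L)>L$. The *VC-density* of $\mathcal M$ is
$$d=\limsup_{L\to\infty}\frac{\log\pi(L)}{\log L}\in[1,\infty].$$
We put $1/\infty=0$.

**Lemma 6.**

1. For $1\le v\le w$, we have $\Phi_k(w)\le(3kw/v)^k\,\Phi_k(v)$.
2. If $\mathcal M$ is binary or $k=1$, then
$$\Phi_k(w)=w^{k-1}\max_{1\le L\le w}\frac{\min(w,\pi(L))}{L},\qquad \limsup_{w\to\infty}\frac{\log\Phi_k(w)}{\log w}=k-\frac1d.$$
If in addition $\pi(L)=\Theta(L^d)$, then $\Phi_k(w)=\Theta(w^{k-1/d})$.

*Proof.* See Appendix A.1. ∎

**Example 7.** Each of the following structures also has equality.

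- The *comparison structure* $\mathcal C_d$ has universe $\mathbb Z^d$ and the relations $x_i<y_j$ for $i,j\le d$. Here $\pi(L)\le(2dL+1)^d$. The elements of $\{1,\dots,L\}^d$ have distinct traces on the $L$ values $(b,\dots,b)$ with $1\le b\le L$. Hence $\Phi_k(w)=\Theta(w^{k-1/d})$.
- For points of the plane and the relation $\|x-y\|\le1$, arrangements of unit circles give $\pi(L)=\Theta(L^2)$. Hence $\Phi_k(w)=\Theta(w^{k-1/2})$.
- For finite sets of integers and the relation $x\cap y\neq\emptyset$, we have $\pi(L)=2^{\Theta(L)}$. Hence $\Phi_k(w)=\Theta(w^k/\log w)$.
- For the reals and the ternary relation $x+y<z$, fixing all registers but one leaves $O(|B|)$ thresholds on the last. Hence $\Phi_k(w)=\Theta(w^{k-1})$.

## 4 An Engine for Arbitrary Structures

We first turn evaluation into a linear recurrence over multisets of words. We then show how to advance this recurrence for many register contents at once.

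### 4.1 Determinization relative to labels

SRT cannot be determinized in general [1]. However, a sequence of labels determines the register contents, so the subset construction works once the labels are given.

**Lemma 8.** For every SRT $T$, there are a finite set $P$, a state $p_0\in P$, a set $P_f\subseteq P$ and a function $\mathrm{next}$ with the following property. Given labels $\lambda_i=(o_i,W_i)$ for $s\le i\le t$, start from $(p_0,(u_s,\dots,u_s))$ and perform the steps
$$(p,a)\ \mapsto\ \bigl(\mathrm{next}(p,\sigma_i,\chi(u_i,a),\lambda_i),\ a[W_i\leftarrow u_i]\bigr).$$
The last state lies in $P_f$ if and only if $T$ has an accepting run on $s,\dots,t$ with these labels.

*Proof.* See Appendix A.2. ∎

We compute in the semiring of finite multisets of words, with multiset union as sum and concatenation as product. For each tuple $a$, we keep a row vector $X(a)$ indexed by $P$. Its entry $p$ contains one word, formed as in Definition 3, for each start position and label sequence that lead to $(p,a)$.

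Consider the event $(\sigma,u)$ at position $t$. Let $z(\lambda)$ be the letter $(t,\lambda)$, or the empty word if $\lambda=(\otimes,\emptyset)$. Define $P\times P$ matrices by
$$\Lambda^W(\chi)[p,p']=\sum_{o:\ \mathrm{next}(p,\sigma,\chi,(o,W))=p'}z(o,W).$$
To start runs at $t$, we add $\langle t\rangle$ to entry $p_0$ of $X(u,\dots,u)$. The event then transforms $X$ into
$$X'(a)=X(a)\,\Lambda^\emptyset(\chi(u,a))+\sum_{W\ne\emptyset}\ \sum_{b:\ b[W\leftarrow u]=a}X(b)\,\Lambda^W(\chi(u,b)).\tag{1}$$

### 4.2 Representing partial matches

The multisets can be exponentially large, so we store them implicitly. The *key* of a nonempty word is $s$ if the word begins with $\langle s\rangle$, and $+\infty$ otherwise.

**Lemma 9.** Consider a semiring computation of at most $h$ steps, with $h\ge2$ known in advance. Each step introduces $0$, $1$ or a letter, or forms the sum or product of two earlier results. Each step can be performed in $O(\log h)$ time, by adding $O(\log h)$ nodes to a graph of unions and products, so that the following holds.

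If a result has neither repeated words nor the empty word, then a node denotes it. Moreover, for any $\theta$, its words of key at least $\theta$ can be enumerated with output-linear delay.

*Proof.* See Appendix A.3. ∎

### 4.3 Ordering the register contents

Every $w$ events, the engine opens a new *instance*. An instance starts runs during its first $w$ events and is discarded after $n=2w$ events. At most two instances are alive at any time, and each run that respects the window belongs to exactly one. We describe one instance, numbering its positions $1,\dots,n$.

Let $A$ be the set of values seen so far. A *fibre in direction $i$* is obtained by fixing all coordinates of a tuple in $A^k$ except the $i$-th. For each fibre, we keep the list of its $|A|$ vectors $X(a)$. Each vector thus occurs in $k$ lists, and additions to it are made in all of them.

Each list is stored in the leaves of an AVL tree. A node holds the sum of its subtree and a pending matrix for its descendants. This matrix is pushed to the children before they are accessed or rotated. With this standard technique, each of the following takes $O(\log n)$ semiring operations:

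- splitting a list at a given rank, or concatenating two lists;
- reading the sum of a list;
- multiplying all its vectors on the right by one matrix;
- adding a vector to one leaf.

Only the semiring laws are used, and multiplication need not commute.

When the value $u$ arrives, a *break* is a pair of neighbours in a list that have different colours $\chi(u,\cdot)$. The engine cuts each list at its breaks and sorts it stably by colour, using a fixed order on the colours.

**Algorithm 1: processing the event $(\sigma,u)$ at position $t$.**

1. If $u\notin A$, add it to $A$ and append a zero leaf for it to every list. Create zero lists for the new fibres, copying the order of an existing list if there is one.
2. If $t\le w$, add $\langle t\rangle$ to entry $p_0$ of $X(u,\dots,u)$.
3. Cut every list at its breaks. Concatenate its pieces of each colour, in their order, into one *part*.
4. Initialize a zero table $Y$, indexed by the tuples that contain $u$. For each $W\ne\emptyset$, each fibre $f$ in direction $\min W$ and each colour $\chi$, multiply the sum of that part by $\Lambda^W(\chi)$. Add the result to $Y(f[W\leftarrow u])$.
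5. Multiply each part of colour $\chi$ by $\Lambda^\emptyset(\chi)$. Concatenate the parts of each fibre in increasing order of colour.
6. Add each $Y(a)$ to $X(a)$.
7. Sum the lists in direction 1. Let $\mathit{Out}_t$ be the sum of the entries in $P_f$ of the resulting vector.

In step 4, the tuple $f[W\leftarrow u]$ is well defined because the free coordinate of $f$ belongs to $W$. This is why we keep lists in all $k$ directions.

**Example 10.** Suppose a list holds $a,b,c,e,f$, and the new event gives them the colours $1,1,0,1,0$. There are three breaks, and the new order is $c,f,a,b,e$. The neighbours $a,b$ are handled together, as any longer piece of one colour would be.

A single event can cause many breaks. Over a whole instance, however, their number is controlled by the trace rate.

**Lemma 11.** An instance encounters $O(n\,\Phi_k(n)\log^2n)$ breaks in total.

*Proof.* See Appendix A.4. ∎

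### 4.4 Complexity

**Theorem 12.** For every $\mathcal M$ and every SRT with $k$ registers, the engine enumerates the annotated matches without repetition and with output-linear delay. It has the following costs.

1. It creates $O(\Phi_k(w)\log^4w)$ graph nodes per event, amortized. On a stream of at most $w$ events, it builds one match graph of size $O(w\,\Phi_k(w)\log^4w)$ that represents, for every position, the matches ending there.
2. Its update time is $O(\Phi_k(w)\log^4w+w^k)$.
3. If $\mathcal M$ is binary, its update time is $O(\Phi_k(w)\log^4w+w)$. For $k\ge2$, this is $O(\Phi_k(w)\log^4w)$.
4. If $\mathcal M=\mathcal C_d$, it can be implemented with update time $O(w^{k-1/d}\log^4w)$ for every $k\ge1$.

*Proof.* See Appendix A.5. ∎

Suppose that the SRT is unambiguous, meaning that different accepting runs on the same positions have different matches. Then the register writes can be left out of the output. We let $z(\otimes,W)$ be the empty word and $z(\bullet,W)$ the letter $t$. The multiset $\mathit{Out}_t$ still has no repeated word, so the same bounds hold for enumerating pairs of a start position and a match.

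## 5 Lower Bounds

A large trace rate says only that many register contents can be distinguished. It says nothing about the shape of their traces, which varies from one structure to another. We remove this dependence by linear hashing. A parity of trace bits can be computed with one bit of state, and logarithmically many parities give each trace a short name. The stream can then direct the transducer to compute with these names.

### 5.1 A programmable transducer

A *test bit* is the truth value of an atom that mentions $\sim$, for a specified head value and the current register contents. A *form* is a constant plus a sum of $m\ge0$ test bits modulo 2, and its size is $m+1$. A *filter* is a conjunction of nonempty disjunctions of forms, and its size is the total size of its forms.

A *program* is a sequence of the following instructions.

- $\mathsf{load}(i,A,o)$ nondeterministically writes one element of $A$ to $r_i$, with output $o$. Each element has its own position. The cost is $|A|$.
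- $\mathsf{check}(F)$ discards the execution unless the filter $F$ holds. The cost is the size of $F$.
- $\mathsf{print}(f)$ marks one of two designated positions, according to the value of the form $f$. The cost is the size of $f$.
- $\mathsf{choose}(\Pi_1,\dots,\Pi_m)$ nondeterministically executes one $\Pi_j$. Each $\Pi_j$ is a nonempty sequence of instructions of the first three kinds. The cost is the sum of their costs.

Different instructions use disjoint positions.

**Lemma 13.** For every $\mathcal M$ and $k$, there is an SRT $T^*$ with $k$ registers such that every program can be translated, in linear time, into a stream of length linear in its cost. All accepting runs of $T^*$ cover this whole stream. Their matches are exactly the sets marked by the surviving executions, each with the last position added.

*Proof.* See Appendix A.6. ∎

### 5.2 The size of match graphs

**Theorem 14.** For every $\mathcal M$, every $k\ge1$ and all sufficiently large $w$, there is a stream of at most $w$ events with the following property. Every match graph that represents the matches of $T^*$ ending at its last position has size
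$$\Omega\!\left(\frac{w\,\Phi_k(w)}{\log^{3k+12}w}\right).$$

*Proof.* See Appendix A.7. ∎

The theorem needs no computational assumption. It applies even if the graph is built offline with unlimited time.

### 5.3 Update time

Randomized SETH [13] states that for every $\delta>0$ there is a $q$ such that no bounded-error algorithm decides satisfiability of $q$-CNF formulas with $n$ variables in time $O(2^{(1-\delta)n})$.

An arbitrary structure need not be computable, and it may have many traces only at a sparse set of scales. For general structures, we therefore use a stronger hypothesis, *SETH with advice*. It makes the same assertion for RAM algorithms that receive $2^{n/2}$ bits of advice depending only on $n$, and that need to succeed only for infinitely many $n$.

**Theorem 15.** Let $\mathcal M$ be binary, with VC-density $d$. Let $k\ge1$ and $0<\varepsilon\le k-1/d$. Under SETH with advice, no engine that accesses values through the relations of $\mathcal M$ evaluates $T^*$ with update time $O(w^{k-1/d-\varepsilon})$. This holds even for randomized engines that only decide whether a match ends at the current position.

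For $\mathcal M=\mathcal C_d$, randomized SETH suffices, and the engine may read the attributes directly.

*Proof.* See Appendix A.8. ∎

### 5.4 Summary

**Corollary 16.** Let $\mathcal M$ be an infinite structure with equality and finitely many relations, and let $k\ge1$.

1. The hardest $k$-register patterns need match graphs of size $w\,\Phi_k(w)$ on streams of at most $w$ events, up to polylogarithmic factors in both directions.
2. All $k$-register patterns have match graphs of size $w^{1+o(1)}$ on such streams if and only if $k=1$ and $d=1$.
3. If $\mathcal M$ is binary and $k\ge2$, or if $\mathcal M=\mathcal C_d$, then the optimal exponent of the update time is $k-1/d$, in the model and under the corresponding hypothesis of Theorem 15.

*Proof.* Part 1 combines Theorems 12 and 14. Part 2 follows from part 1, the bound $\Phi_k(w)\ge w^{k-1}$ and Lemma 6. Part 3 combines Lemma 6 with Theorems 12 and 15. ∎

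## 6 Discussion and Conclusions

Graph-based evaluation extends to all SRT, and the trace rate measures, up to logarithmic factors, how much it can save. For binary relations, each additional register costs a factor of $w$. The relations affect the exponent only through their VC-density. For instance, proximity in the plane has the same exponent as comparisons on two attributes. The engine attains these graph sizes by one rule, which is to sort its lists stably by colour after every event.

Several questions remain open.

- For higher arities, and for one register over a general structure, the graph has nearly optimal size, but finding the breaks may dominate the time. Some access beyond evaluating relations is necessary in general. With equality tests alone, excluding a repetition among $w$ values requires comparing all pairs.
- Our time bounds are amortized, and we have not evaluated the engine experimentally.
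- For ambiguous SRT, one match may be reported with several annotations.
- We have classified structures. A classification of individual patterns would show which of them avoid the lower bounds.

## A Appendix

### A.1 Proof of Lemma 6

*Part 1.* Let $A,B$ attain $\Phi_k(w)$. If $v<k$, the claim follows from $\Phi_k(w)\le w^k$. If $|B|>v$, then
$$\Phi_k(w)\le w^k/v=(w/v)^kv^{k-1}\le(w/v)^k\Phi_k(v).$$
Otherwise, partition $A$ into at most $3kw/v$ parts of size at most $\lfloor v/k\rfloor$. Every tuple of $A^k$ takes its entries from a union $A'$ of $k$ parts, and $|A'|\le v$. Hence $\tau_k(A,B)\le(3kw/v)^k\,|B|\,\Phi_k(v)$.

*Part 2.* Under either assumption, an atom that mentions $\sim$ mentions at most one register. So the trace of a tuple carries the same information as the sequence of the traces of its entries. Thus $\tau_k(A,B)$ is $|A|^{k-1}$ times the number of traces of elements of $A$ on $B$. Maximizing over $|A|=w$ and $|B|=L$ gives the formula.

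If $\pi(L)=O(L^e)$ with $e\ge1$, then
$$\min(w,\pi(L))\le w^{1-1/e}\pi(L)^{1/e}=O(w^{1-1/e}L).$$
Hence $\Phi_k(w)=O(w^{k-1/e})$. This applies to every finite $e>d$.

If $1<e<d$, then $\pi(L)\ge L^e$ for infinitely many $L$. For $w=\lfloor L^e\rfloor$, we obtain $\Phi_k(w)\ge w^k/L\ge w^{k-1/e}/2$. Together with $w^{k-1}\le\Phi_k(w)\le w^k$, these bounds give the limit superior.

For the last assertion, use $e=d$ in the upper bound and $L=\lceil w^{1/d}\rceil$ in the formula. ∎

### A.2 Proof of Lemma 8

A state of $P$ records four things:

- a set of states of $T$;
- the set of registers written so far;
- the truth values of the atoms that mention only written registers;
- the last output.

In $p_0$, the first component contains only the start state, no register is written, and the output is $\otimes$. A state is in $P_f$ if it contains a final state of $T$ and its last output is $\bullet$.

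The state, type and colour determine every guard. An atom with an unwritten register is false. Any other atom is read from the colour if it mentions $\sim$, and from the state otherwise. We can therefore compute the set of successors in $T$ along transitions with a given label $(o,W)$.

The recorded atoms can be updated as well. An atom that mentions no register of $W$ keeps its value. For any other atom, we replace the registers of $W$ by $\sim$ and read the result from the colour.

By induction, the first component is exactly the set of states that $T$ can reach with the given labels. ∎

### A.3 Proof of Lemma 9

**Representation.** A result is represented by a pair $(e,H)$. The bit $e$ records the presence of the empty word, and $H$ is a persistent leftist max-heap of *items*. An item is a letter or a pair $(H_1,H_2)$ of nonempty heaps. A pair denotes the product of its components, and a heap denotes the sum of its items.

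Every item denotes a nonempty multiset of nonempty words. Its key is the largest key of these words. For a pair, this is the top key of $H_1$. Persistent leftist heaps with $m$ items in total, counted with multiplicity, can be melded in $O(\log m)$ time, creating $O(\log m)$ nodes [20].

For the sum of $(e,H)$ and $(e',H')$, we take $e\vee e'$ and meld the heaps. For their product, we take $e\wedge e'$ and meld the following:

- the new item $(H,H')$, if both heaps are nonempty;
- $H'$, if $e=1$;
- $H$, if $e'=1$.

Each step creates at most one item. We store the size of every heap, and we replace any heap with more than $h$ items by the empty heap. Each step therefore takes $O(\log h)$ time. A heap node amounts to two union nodes, and a pair to one product node.

**Exactness.** By induction, the represented multiset is always contained in the true one. We claim that they are equal whenever the true result has no repeated word.

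For a sum without repetitions, neither operand has repetitions, so both are exact. For a product with a zero operand, that operand is represented by zero, and so is the result. For a nonzero product without repetitions, again neither operand has repetitions, so both are exact.

With exact operands, our formulas give the true result unless a heap is discarded. A heap with more than $h$ items contains some item twice, and therefore some word twice. So no heap is discarded in these cases, which proves the claim.

**Enumeration.** A heap has a word of key at least $\theta$ exactly if its top key is at least $\theta$. An iterator for such a heap keeps a stack, initially containing the root. It pops a node and pushes those children whose key is at least $\theta$. This yields each relevant item in constant time, and each such item has a relevant word. For a pair $(H_1,H_2)$, we use nested iterators, on $H_1$ with threshold $\theta$ and on $H_2$ with no threshold.

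The active iterators form a full binary tree with one leaf per letter of the current word. To advance a pair, we advance its right iterator if possible. Otherwise we advance its left iterator and restart the right one. If both are exhausted, we take the next item. Finding the iterator to advance takes time linear in the current word. Building the new iterators takes time linear in the next word. ∎

### A.4 Proof of Lemma 11

We first prove a statement about matrices, following the charging idea of [15].

Consider a matrix with at most $n$ rows and with columns $1,\dots,n$, over an ordered alphabet of constant size. Let $O_0$ be any order of the rows. Obtain $O_t$ from $O_{t-1}$ by sorting stably on column $t$. A *break at $t$* is a pair of neighbours in $O_{t-1}$ that differ in column $t$. For an interval $I$, let $\rho(I)$ be the number of distinct restrictions of the rows to $I\cap[1,n]$.

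**Claim.** The number of breaks is
$$O\Bigl(\log n\cdot\Bigl(n+\sum_{L}\sum_{s}\rho\bigl((s-2L,\,s+L]\bigr)\Bigr)\Bigr),\tag{2}$$
where $L\le n$ ranges over the powers of two and $s$ over the multiples of $L$ in $[0,n)$.

*Proof of the claim.* The order $O_t$ is lexicographic in the columns $t,t-1,\dots,1$. In particular, rows with given entries on an interval that ends at $t$ are contiguous in $O_t$.

We use the following counting principle. Fix an interval $(s,s']$ and partition the rows into $m$ *bundles*, such that the rows of each bundle agree on this interval. At each time $t\in(s,s']$, select some breaks whose two rows agree on $(s,t-1]$. Suppose that each bundle meets at most two selected breaks at each time. Then at most $2m\log m$ breaks are selected in total.

To see this, group the bundles into classes according to their entries on $(s,t-1]$. Column $t$ splits each class into subclasses. The two rows of a selected break lie in different subclasses of one class. One of these subclasses contains at most half of the bundles of that class. Charge the break to the bundle of its row in that subclass. The class of a bundle can be halved at most $\log m$ times, and the bundle receives at most two charges each time.

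Now consider a break at $t$. Let $\ell$ be the number of consecutive columns immediately before $t$ on which its rows agree. There are three cases.

- *The rows agree on all earlier columns.* Apply the principle to $(0,n]$, with single rows as bundles. There are at most $2n\log n$ such breaks.
- *They differ in column $t-1$.* Since $O_{t-1}$ is sorted by that column, there are $O(1)$ such breaks at each time.
- *Otherwise,* $L\le\ell<2L$ for a power of two $L$. Let $s$ be the multiple of $L$ with $s<t\le s+L$. The rows agree on $(s,t-1]$, and they differ in column $t-1-\ell>s-2L$.

In the third case, fix $L$ and $s$. Take as bundles the classes of rows that agree on $(s-2L,s+L]$. At time $t$, a bundle lies inside one contiguous group of $O_{t-1}$, namely a class of rows that agree on $(s-2L,t-1]$. The breaks under consideration lie on the boundaries of these groups. So each bundle meets at most two of them. The principle bounds their number by $2\rho((s-2L,s+L])\log n$. This proves the claim.

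**Application to a fibre.** Let $A$ now be the set of all values of the instance. Fix a direction and a fibre $f$, created at time $t_f$. Form a matrix with one row for each tuple $a$ of $f$. Its entry in column $t$ is $\chi(u_t,a)$ if $a$ is in the list after step 1 at time $t$. Otherwise it is a new symbol $\bot$, larger than all colours.

Let $O_0$ be the initial order of the list, followed by the remaining rows in order of arrival. Absent rows stay at the end, in this order. Thus the engine's list before sorting at time $t$ is a prefix of $O_{t-1}$. All its breaks are breaks of the matrix.

Let $I\subseteq[1,n]$ be a nonempty interval, and let $B=\{u_t:t\in I\}$. The rows that are present at time $\max(t_f,\min I)$ have $\bot$ in the same columns of $I$. Their restrictions to $I$ are therefore determined by their traces on $B$. At most $|I|$ other rows arrive during $I$, and all remaining rows are constantly $\bot$ on $I$. Summing over the fibres of this direction gives
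$$\sum_f\rho_f(I)\le\tau_k(A,B)+n^{k-1}(|I|+1)\le3\,|I|\,\Phi_k(n).$$

For each $L$, formula (2) has at most $2n/L$ intervals, each of length at most $3L$. After summing over fibres, each $L$ contributes $O(n\Phi_k(n))$ inside the parentheses. The terms $n$ contribute at most $n^k\le n\Phi_k(n)$. There are $O(\log n)$ values of $L$ and $k$ directions, so the lemma follows. ∎

### A.5 Proof of Theorem 12

**Correctness.** Step 5 computes the first term of (1). Fix $W\neq\emptyset$. Every tuple lies in exactly one part of one fibre in direction $\min W$. All tuples of that part have the same matrix and the same image under the write. By distributivity, steps 4 and 6 add exactly the second term of (1).

By Lemma 8, $\mathit{Out}_t$ contains one word for each start position and label sequence that belong to an accepting run. Given $t$, the word determines both, so it occurs once. We apply Lemma 9 with threshold $t-w+1$ in each live instance. The instances have disjoint start positions, so their outputs are disjoint.

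**Graph size.** An event with $b$ breaks in total needs $O((b+n^{k-1})\log n)$ semiring operations. Indeed, there are $O(n^{k-1})$ fibres, new leaves and entries of $Y$, and each fibre has constantly many parts.

By Lemma 11, an instance performs $O(n\Phi_k(n)\log^3n)$ operations. This is at most a fixed polynomial in $n$, which we use as $h$ in Lemma 9. The instance therefore creates $O(n\Phi_k(n)\log^4n)$ nodes, within the same amount of time. By Lemma 6, $\Phi_k(n)=O(\Phi_k(w))$.

On a stream of at most $w$ events, one instance contains all runs and none expires. Replace each letter that marks position $i$ by $\{\{i\}\}$, and every other letter by $\{\emptyset\}$. The result is the match graph of part 1.

**Remaining work.** We must still look up $u$ in $A$ and find the breaks. Scanning all lists takes $O(n^k)$ time per event. This proves part 2.

Let $\mathcal M$ be binary. Order the colours of tuples lexicographically by the one-register colours of their entries. Along a fibre, only the colour of the free entry varies. By induction, all lists arrange $A$ in the same order and have their breaks at the same ranks. One scan of this order, in time $O(n)$, finds all breaks and locates $u$. For $k\ge2$, we have $n\le\Phi_k(n)$. This proves part 3.

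For $\mathcal C_d$, only $k=1$ remains. We look up $u$ in a lexicographic search tree. In each node of the list's tree, we store the minimum and maximum of every attribute. A subtree has one colour exactly if, for all $i,j$, its minimum and maximum in attribute $i$ compare in the same way with attribute $j$ of $u$.

We descend only into subtrees with more than one colour. Each of these contains a break, so we visit $O((b+1)\log n)$ nodes. This is within the cost already counted, and Example 7 gives part 4. ∎

### A.6 Proof of Lemma 13

The states of $T^*$ are a start state, a final state and the elements of $\{0,1\}^5$. A *rule* is a tuple $(q,\chi,o,W,q')$, where $\chi$ assigns truth values to the atoms that mention $\sim$. There are finitely many rules.

We take the event types to be the sets of rules. For each type $\sigma$ and each rule in $\sigma$, there is a transition from $q$ to $q'$ with label $(o,W)$. Its guard says that the type is $\sigma$ and that the atoms have the values $\chi$. Thus each event prescribes the transitions available when it is read.

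Only the first event of our stream has rules that leave the start state. Only the last has rules that enter the final state, and these output $\bullet$. In between, the five bits are used as follows.

- For $\mathsf{load}$, we present the elements of $A$ one by one. One bit records whether an element has been taken, and prevents a second choice. A closing event discards the runs that took none.
- For a form, we present one event per test bit, carrying the specified value. A second bit accumulates the parity. For $\mathsf{print}$, two more events follow, and the parity decides which is marked.
- For $\mathsf{check}$, a third bit records whether the current disjunction is satisfied. It is tested at the end of each disjunction.
- For $\mathsf{choose}$, we concatenate the streams of the $\Pi_j$. Two bits record whether the run is waiting, active or finished. A waiting run may become active at the start of a $\Pi_j$, and it becomes finished at its end. Inactive runs idle. A closing event discards the waiting runs.

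Bits are reset after use. Events that only manipulate bits carry any value that occurs in the program. The accepting runs correspond to the surviving executions, and the length is linear in the cost. ∎

### A.7 Proof of Theorem 14

We construct a program with many matches whose set of matches contains no large product.

**Naming the traces.** Let $v\ge2$, and let $A,B$ attain $\Phi_k(v)$. Put $L=|B|$, and let $J$ be any set of $\lfloor v/L\rfloor$ values.

View the traces on $B$ as vectors of length $O(L)$ over $\mathbb F_2$. At most $v^k$ of them come from $A^k$. For $\ell=\lceil2k\log v\rceil$, a random linear map to $\mathbb F_2^\ell$ identifies two given distinct traces with probability at most $v^{-2k}$. So some linear map $H$ is injective on these traces. Define
$$Z=\{((a_1,\dots,a_{k-1}),\,H(\mathrm{tr}_B(a))):a\in A^k\}.$$
Then $|Z|=L\,\Phi_k(v)$, and $|Z||J|\ge v\,\Phi_k(v)/2$.

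We consider triples $(x,y,z)\in A^{k-1}\times\mathbb F_2^\ell\times J$. Their $k+\ell$ coordinates form three groups, namely $x$, $y$ and $z$. The first group is empty if $k=1$. There are at most $K=(v+1)^k3^\ell$ partial assignments to the coordinates. Let $s$ be the least power of two with $s\ge2\log K+10$, and put $h=s^2$. Note that $s=O(\log v)$.

**Random filters.** Encode the elements of $A$ and of $J$ by unit vectors over $\mathbb F_2$. We choose three independent random formulas $F_{xy}$, $F_{yz}$ and $F_{xz}$, each on the two groups indicated. Each formula is a conjunction of $h$ independent clauses. Each clause is a disjunction of $\log h$ independent, uniformly random affine functions of the encoded arguments. Let
$$R=\{(x,y,z):(x,y)\in Z,\ z\in J,\ \text{all three formulas hold}\}.$$

A formula holds at a given point with probability $(1-1/h)^h\ge1/4$. Hence the expectation of $|R|$ is at least $|Z||J|/64$. Since $|R|\le|Z||J|$, with probability at least $1/128$ we have
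$$|R|\ge|Z||J|/128\ge v\,\Phi_k(v)/256.\tag{3}$$

A *rectangle* of a formula consists of a division of its coordinates into two sets and $s$ distinct assignments to each set, such that the formula holds at all $h$ combinations.

A random affine function takes independent uniform values at two distinct points. So a clause fails at one given point with probability $1/h$, and at two given points with probability $1/h^2$. It fails somewhere on $h$ given points with probability at least $1-\binom h2/h^2\ge1/2$. A formula therefore holds on all of them with probability at most $2^{-h}$.

There are at most $K^{2s}$ candidate rectangles for each formula. The probability that any rectangle exists is at most
$$3K^{2s}2^{-s^2}\le3\cdot2^{-10s}<1/128.$$
We can thus fix formulas that satisfy (3) and have no rectangles.

**The program.** It consists of five steps.

1. Execute $\mathsf{load}(i,A,\bullet)$ for each $i<k$, and then $\mathsf{load}(k,A,\otimes)$. The registers now hold some $a\in A^k$, which determines $(x,y)\in Z$.
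2. Print the $\ell$ bits of $y$.
3. Check $F_{xy}$.
4. Choose one $z\in J$. The branch for $z$ checks $F_{yz}(\cdot,z)$ and then executes $\mathsf{load}(k,\{z\},\bullet)$.
5. Check $F_{xz}$.

An affine function of $y$ is a form of size $O(L)$, as long as $r_k$ has not been overwritten. An affine function of $x$ is a form of size $O(v)$, built from the test bits $b=r_i$ with $b\in A$. In step 4, the value $z$ is a constant of its branch. In step 5, an affine function of $z$ is a form in the test bits $b=r_k$ with $b\in J$.

The total cost is $O(\ell L+(v+|J|L)\,h\log h)$. So Lemma 13 gives a stream of length at most $Cv\log^3v$ for a constant $C$.

The matches correspond bijectively to $R$. Each match contains the last position and exactly one position from each of $k+\ell$ disjoint *slots*, one slot per coordinate. We identify the set of matches with $R$.

**No large products.** Put $\theta=s^3$. We claim that $X\cdot Y\subseteq R$ implies $|X|<\theta$ or $|Y|<\theta$.

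Suppose that both have at least $\theta$ members. Every $x'\uplus y'$ with $x'\in X$ and $y'\in Y$ meets each slot exactly once and contains the last position once. So all members of $X$ meet the same slots, and all members of $Y$ meet the other slots. The last position always lies on the same side.

The members of $X$ have at least $s$ distinct restrictions to some group, since otherwise $|X|\le(s-1)^3$. The same holds for $Y$ and some group. One of the three formulas reads both groups. Restricting $X$ and $Y$ to its coordinates gives a rectangle, which is a contradiction.

**Counting nodes.** Consider a match graph of size $G$ in which a node denotes $R$. Let $X_g$ be the set denoted by node $g$, and put
$$E_g=\{\beta:X_g\cdot\{\beta\}\subseteq R\}.$$
Call $g$ *large* if $|X_g|\ge\theta$. Leaves are not large, and $|E_g|<\theta$ for every large $g$. We show that $|R|\le G\theta^3$. This is clear if $|R|<\theta$, so assume that the node for $R$ is large.

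Given $M\in R$, walk down from that node. We maintain a large node $g$ and a decomposition $M=\alpha\uplus\beta$ with $\alpha\in X_g$ and $\beta\in E_g$. Initially $\beta=\emptyset$.

- At a union, move to a large child that contains $\alpha$, if there is one.
- At a product, decompose $\alpha$ between the children. If a child is large, move to it and transfer the other factor to $\beta$.

Both moves preserve the invariant. When the walk stops, $\alpha$ either belongs to a small child of a union or comes from two small children of a product. For a given stopping node, there are therefore at most $\max(2\theta,\theta^2)=\theta^2$ choices of $\alpha$, and fewer than $\theta$ choices of $\beta$. Hence $|R|\le G\theta^3$.

By (3), $G\ge v\,\Phi_k(v)/(256s^9)$. Finally, take $v=\lfloor w/(C\log^3w)\rfloor$. The stream then has at most $w$ events, and Lemma 6 gives $\Phi_k(v)=\Omega(\Phi_k(w)/\log^{3k}w)$. The stated bound follows. ∎

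### A.8 Proof of Theorem 15

Suppose that such an engine exists. We use it to decide satisfiability.

**Parameters.** Choose a finite $e\ge1$ such that $1/e\le1/d+\varepsilon/2$ and $\pi(L)\ge L^e$ for infinitely many $L$. If $d=1$, take $e=1$. Otherwise, take a sufficiently large $e<d$. For such an $L$, put
$$\ell=\lfloor e\log L\rfloor,\qquad N=2^\ell,\qquad\mu=\lfloor(1-1/e)\ell\rfloor.$$
Then $L\le2N^{1/e}$, and so $2^\mu L\le2N$. Fix a set $A$ of $N$ values with distinct traces on a set $B$ of $L$ values.

**Values as assignments.** Choose a random linear map $H$ from the one-register traces on $B$ to $\mathbb F_2^\ell$. The expected number of ordered pairs in $A^2$ with equal images is less than $2N$. With probability at least $1/2$, there are at most $4N$ such pairs. In that case, the Cauchy–Schwarz inequality shows that $A$ has at least $N/4$ different images.

Now choose a list $\Gamma$ of $3(\ell+1)$ random vectors in $\mathbb F_2^\ell$. A given vector lies in none of the corresponding translates of the image with probability at most $(3/4)^{3(\ell+1)}\le2^{-\ell-1}$. So, with probability at least $1/4$ overall,
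$$\{H(\mathrm{tr}_B(a))+\gamma:a\in A,\ \gamma\in\Gamma\}=\mathbb F_2^\ell.\tag{4}$$
Fix $H$ and $\Gamma$ with this property.

Let $c=6(k+1)$ and $n=c\ell$. The advice contains the parameters, names for the elements of $A$ and $B$, the tables of all relations on $A\cup B$, and $H$ and $\Gamma$. This is $N^2\mathrm{poly}(\ell)$ bits, which is at most $2^{n/2}$ for large $n$. It allows us to simulate the engine on streams with values in $A\cup B$.

**The reduction.** Let $F$ be a $q$-CNF formula with $n$ variables, and hence $O(n^q)$ distinct clauses. Set aside $k$ groups of $\ell$ variables and one group of $\mu$ variables. For each assignment to the other $n-k\ell-\mu$ variables, we build the following program.

First, execute $\mathsf{load}(i,A,\bullet)$ for $i=1,\dots,k$. Then choose among all $(\gamma_1,\dots,\gamma_k,\beta)\in\Gamma^k\times\{0,1\}^\mu$. Each branch checks $F$ with $H(\mathrm{tr}_B(r_i))+\gamma_i$ substituted for group $i$, and $\beta$ for the last group.

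Every literal becomes a form of size $O(L)$. The resulting stream therefore has length
$$w=O(N+|\Gamma|^k\,2^\mu\,n^qL)\le N\,\mathrm{poly}(n).$$
By (4), a match ends at its last position exactly if the fixed assignment extends to a satisfying assignment of $F$.

We run the engine on each stream, with window $w$. If it is randomized, we take the majority of $O(n)$ repetitions. Since $\varepsilon\le k-1/d$, the engine's time bound also covers the construction of the stream. We have
$$2^{k\ell+\mu}\ge\tfrac12N^{k+1-1/e}\ge\tfrac12N^{k+1-1/d-\varepsilon/2}.$$
The total time is therefore
$$2^{n-k\ell-\mu}\,N^{k+1-1/d-\varepsilon}\,\mathrm{poly}(n)\le2^nN^{-\varepsilon/2}\,\mathrm{poly}(n)=O\bigl(2^{(1-\varepsilon/(4c))n}\bigr).$$
The saving in the exponent is independent of $q$, and it is obtained for infinitely many $n$. This contradicts SETH with advice.

**The comparison structure.** For $\mathcal C_d$, take $e=d$. For every large $n$, put $\ell=\lfloor n/c\rfloor$, $N=2^\ell$ and $L=\lceil N^{1/d}\rceil$. Example 7 gives explicit sets $A$ and $B$, whose attributes are integers of $O(\log N)$ bits.

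We find $H$ and $\Gamma$ by $O(n)$ random trials, verifying (4) each time. This takes $N^2\mathrm{poly}(n)$ time, which is within the bound above. The reduction then works for all large $n$, without advice and with the attributes given explicitly. This contradicts randomized SETH. ∎

## References

1. E. Alevizos, A. Artikis, G. Paliouras. Complex event recognition with symbolic register transducers: Extended technical report. arXiv:2407.02884, 2024.
2. A. Amarilli, P. Bourhis, L. Jachiet, S. Mengel. A circuit-based approach to efficient enumeration. In *ICALP*, 2017.
3. A. Amarilli, F. Manea, T. Ringleb, M. L. Schmid. Tractable gap-constraint languages for complex event recognition. arXiv:2606.18878, 2026.
4. M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.*, 368, 2016. (Background on VC-density.)
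5. P. Bourhis, C. Riveros, A. Salas. A formal query language and automata model for aggregation in complex event recognition. arXiv:2601.00967, 2026.
6. M. Bucchi, A. Grez, A. Quintana, C. Riveros, S. Vansummeren. CORE: a complex event recognition engine. *Proc. VLDB Endow.*, 15(9), 2022.
7. B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4, 1989.
8. L. D'Antoni, T. Ferreira, M. Sammartino, A. Silva. Symbolic register automata. In *CAV*, 2019.
9. R. Durbin. Efficient haplotype matching and storage using the positional Burrows–Wheeler transform (PBWT). *Bioinformatics*, 30(9), 2014.
10. S. B. Gashkov, I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics*, 203(10), 2012.
11. A. Grez, C. Riveros. Towards streaming evaluation of queries with correlation in complex event processing. In *ICDT*, 2020.
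12. V. Havlena, L. Holík, O. Lengál, J. Vašák, S. Gulčíková. Towards efficient matching of regexes with backreferences using register set automata. arXiv:2205.12114.
13. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 62(2), 2001.
14. M. Kaminski, N. Francez. Finite-memory automata. *Theor. Comput. Sci.*, 134(2), 1994.
15. D. Kempa, T. Kociumaka. Resolution of the Burrows–Wheeler transform conjecture. In *FOCS*, 2020. arXiv:1910.10631.
16. S. Kumabe, Y. Uezato. On the complexity of the matching problem of regular expressions with backreferences. arXiv:2605.07289, 2026.
17. J. Lau, A. Ritossa. Algorithms and hardness for multidimensional range updates and queries. In *ITCS*, 2021.
18. S. Lu, Y. Tao. Range updates and range sum queries on multidimensional points with monoid weights. In *ISAAC*, 2022.
19. M. Muñoz, C. Riveros. Streaming enumeration on nested documents. In *ICDT*, 2022.
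20. C. Okasaki. *Purely Functional Data Structures*. Cambridge University Press, 1998.
21. D. Pinto, C. Riveros. Complex event recognition meets hierarchical conjunctive queries. arXiv:2408.01652, 2024.
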